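# NONSTATIONARY LIMIT POINTS OF THE DAVIDON VARIABLE METRIC METHOD FOR AN ANALYTIC FUNCTION WITH BOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For each $n\ge 10$ a nonconvex real analytic function on $\mathbb R^n$ with bounded level sets is constructed on which the Davidon (DFP) and BFGS methods fail to converge from a suitable starting point. The initial matrix is the identity, and each line search stops at the first local minimizer. The steps tend to zero, the limit points fill an ellipse, and only one of them is stationary. With periodic resets, by contrast, all limit points are stationary for every analytic function with bounded level sets.

## Introduction

Consider the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n. \tag{1}$$

Write $g_k=\nabla f(x_k)$, and let a prime denote transposition. The method of Davidon [5] and Fletcher and Powell [8] is the following.

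**Davidon Variable Metric Method (DVMM)**

STEP 0: Choose $x_0$ and a symmetric positive definite matrix $H_0$.

STEP $k+1$: Stop if $g_k=0$. Otherwise let $\tau_k$ be the first local minimizer of

$$f(x_k-\tau H_kg_k),\qquad \tau\ge0, \tag{2}$$

and put

$$s_k=-\tau_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k, \tag{3}$$

$$H_{k+1}=H_k-\frac{H_ky_ky_k'H_k}{y_k'H_ky_k}+\frac{s_ks_k'}{s_k'y_k}. \tag{4}$$

**Reset Davidon Variable Metric Method (RDVMM)**

Whenever $n+1$ divides $k+1$, replace (4) by $H_{k+1}=H_0$.

McCormick [12] raised the question whether the limit points of the DVMM are stationary, and proved that for the RDVMM the limit points of the reset iterates are. Without resets, Powell proved convergence for uniformly convex functions [14]. He also proved $\liminf\|g_k\|=0$ for $C^2$ functions of two variables with bounded level sets [16]. Pu and Yu [17] showed for smooth $f$ that if the iterates converge, their limit is stationary.

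Nonconvex counterexamples for various line searches were given by Powell [15], Dai [3] and Mascarenhas [10]. The two closest to the present work are Dai's polynomial [4], which is unbounded below, and the example of Mascarenhas [11], which has bounded level sets but is not analytic. In Diao's recent example [6] the iterates are unbounded. The example of Liu et al. [9] uses inexact searches and a Hessian that is only Hölder continuous.

The examples in [4] and [11] approach a polygon on which $f$ is constant. This is impossible for an analytic function with bounded level sets. For such functions, moreover, the Łojasiewicz inequality forces every descent method satisfying an angle condition and the Wolfe conditions to converge to a single stationary point [1]. Theorem 2 below shows that the DVMM can nevertheless have nonstationary limit points. Theorem 1, a short consequence of McCormick's result, shows that resetting prevents this.

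Two known properties will be used. First, by Dixon's theorem [7], the DVMM, the BFGS method and the convex Broyden class generate the same points from the same $x_0,H_0$ under the search (2). We therefore work with the BFGS method, which in terms of the inverse $B_k$ of its matrix is

$$s_k=-\tau_kB_k^{-1}g_k,\qquad B_{k+1}=B_k+\frac{y_ky_k'}{a_k}-\frac{g_kg_k'}{q_k},\qquad a_k=s_k\cdot y_k,\quad q_k=-\frac{g_k\cdot s_k}{\tau_k}. \tag{5}$$

The search gives

$$g_{k+1}\cdot s_k=0, \tag{6}$$

so $a_k=\tau_kq_k>0$ and $B_k$ stays positive definite.

Second, the method is invariant under invertible affine maps and under multiplication of $f$ by $\mu>0$. If the map has linear part $L$, then $g$ becomes $\mu L'^{-1}g$ and $B$ becomes $\mu L'^{-1}BL^{-1}$.

**Theorem 1 [Limit Points with Resets].**

If: (1) $f$ is real analytic on $\mathbb R^n$ with bounded level sets,

(2) the RDVMM generates an infinite sequence,

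then: every limit point of $\{x_k\}$ is stationary.

Proof: Suppose $x_k\to x$ and $x_{k+1}\to\tilde x\ne x$ along a subsequence. Since $f$ decreases along every step, it is constant on $[x,\tilde x]$. By analyticity it is constant on a line, which is impossible. Hence $s_k\to0$. Every limit point is therefore a limit point of the reset iterates, and is stationary by [12, Theorem 1]. Q.E.D.

**Theorem 2 [Nonstationary Limit Points without Resets].**

If $n\ge10$, then there are a real analytic $f$ on $\mathbb R^n$, with $f(x)\to\infty$ as $\|x\|\to\infty$, and a point $x_0$, such that for the DVMM and the BFGS method with $H_0=I$ and the search (2):

(a) the sequence $\{x_k\}$ is infinite and $s_k\to0$,

(b) its set of limit points is an ellipse,

(c) exactly one point of this ellipse is stationary, so that $\limsup\|g_k\|>0$.

As in [15], [4] and [11], the iterates are constructed first and the function afterwards. The iterates repeat a short cycle of steps on a shrinking scale, while three angles change slowly. The first angle supplies the decrease of $f$, and the second travels around the ellipse.

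On the ellipse the gradient points along a coordinate $\nu$. The method hardly moves in that direction, because the corresponding diagonal entry of $B_k$ is very large. That entry is drained while the gradient is large and is replenished during a long stay near the stationary point. The third angle records its size.

The proof requires some notation and two lemmas.

**Paths and Stiff Variables**

A *state* is a triple $(x,g,B)$ with $g\neq0$ and $B$ positive definite. A *path* is a sequence of states, indexed by $0\le k\le P$, satisfying (5), (6) and $x_{k+1}=x_k+s_k$, with $\tau_k>0$. No function is involved. Given the first state, the unknowns are $\tau_k$ and $g_{k+1}$ for $0\le k<P$. A system of equations is *regular* at a solution if its Jacobian in the unknowns has full row rank.

We shall adjoin *stiff variables* with position $\kappa\sigma$ and gradient $\pi$, where $\kappa$ is small. The enlarged matrix is written

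$$\begin{pmatrix}B&b\\ b'&\kappa^{-1}I+Q\end{pmatrix},\qquad \sigma_0=0,\quad b_0=0,\quad Q_0=0.$$

With $\Delta$ denoting a forward difference, (5) and (6) become

$$\begin{gathered}
Bs+\kappa b\,\Delta\sigma=-\tau g,\qquad b's+(I+\kappa Q)\Delta\sigma=-\tau\pi,\\
a=s\cdot y+\kappa\,\Delta\sigma\cdot\Delta\pi,\qquad q=-(g\cdot s+\kappa\,\pi\cdot\Delta\sigma)/\tau,\\
\Delta B=\frac{yy'}a-\frac{gg'}q,\qquad \Delta b=\frac{y\,\Delta\pi'}a-\frac{g\pi'}q,\qquad \Delta Q=\frac{\Delta\pi\,\Delta\pi'}a-\frac{\pi\pi'}q,\\
g_{k+1}\cdot s_k+\kappa\,\pi_{k+1}\cdot\Delta\sigma_k=0 .
\end{gathered}\tag{7}$$

These equations are analytic at $\kappa=0$, where the old variables follow a path that does not depend on $\pi$.

Take $\kappa=0$, and write $Q(\pi)=Q_P$. For a scalar sequence $\pi$ define the affine function $R(\pi)(x)=b_P\cdot(x-x_P)-\sigma_P$. For a vector sequence apply $R$ to each component. Telescoping gives

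$$R(\pi)(x)=\sum_{k=0}^{P-1}\left[\Delta\pi_k\frac{y_k\cdot(x-x_{k+1})}{a_k}-\pi_k\frac{g_k\cdot(x-x_k)}{q_k}\right]. \tag{8}$$

Let $S=R(1,\dots,1)$. If $\pi$ is supported on interior indices, no two of them adjacent, then

$$R(\pi)(x)=\sum\pi_k\,[1+m_k\cdot(x-x_k)],\qquad Q(\pi)=\sum\gamma_k\pi_k\pi_k', \tag{9}$$

where

$$m_k=\frac{y_{k-1}}{a_{k-1}}-\frac{y_k}{a_k}-\frac{g_k}{q_k},\qquad \gamma_k=\frac1{a_{k-1}}+\frac1{a_k}-\frac1{q_k}.$$

In the plane, an *event* is a point together with a triple of positive numbers. A path contains the event at index $k$ if $x_k$ is the point, $(q_k,a_{k-1},a_k)$ is the triple, and $(g_{k-1},g_k,g_{k+1})=(e_1-e_2,e_1,e_2)$.

An event determines $m_k$ and $\gamma_k$, and $\gamma_k$ can be $1$ or $-1$. The vector $(m_k,1/q_k)$ is an invertible linear function of the reciprocals of the triple.

**Lemma 1 [A Plane Cycle].**

For any finite list of events there is a plane path from $(0,e_1,I)$ to $(0,e_1,I)$, with $S=0$, that contains the events at interior indices, no two of them adjacent. The system consisting of (6), the end condition and $S=0$ is regular at this path.

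Proof: Let $g_0=e_1$, $g_1=e_2$ and $\lambda_0=\lambda_1=a_{-2}=a_{-1}=1$. For arbitrary further $\lambda_k>0$ and $a_k>0$ put

$$g_{k+2}=\lambda_{k+2}(g_{k+1}-g_k),\qquad s_k=a_ku_k,\qquad B_k=\frac{g_kg_k'}{\lambda_k^2a_{k-2}}+\frac{g_{k+1}g_{k+1}'}{\lambda_{k+1}^2a_{k-1}}, \tag{10}$$

where $u_k$ is defined by $g_k\cdot u_k=-1$ and $g_{k+1}\cdot u_k=0$. Substitution shows that this is a path, with $q_k=\lambda_k^2a_{k-2}$. (Matrices of this kind are also used in [11].)

Call the path a *block* if the starting values of $g$, $\lambda$ and $a$ recur at its end. Call a block *hexagonal* if all $\lambda_k=1$. In that case $g_{k+3}=-g_k$ and $u_{k+3}=-u_k$. The length may be any multiple of six, and all the $a_k$ but the last two are free.

A block started at the origin has a displacement $d$ and an affine function $S$. Concatenation acts on these by the group law

$$(d,S)(\tilde d,\tilde S)=(d+\tilde d,\;S+\tilde S(\,\cdot-d)).$$

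We claim that hexagonal blocks realize the whole group.

For such a block, $d=\sum a_ku_k$ and $\nabla S=-\sum g_{k+2}/a_k$. If all lengths are $1$ except $a_k=\alpha$ and $a_{k+3}=\beta$, then

$$(d,\nabla S)=(\alpha-\beta)\bigl(u_k,\;g_{k+2}/(\alpha\beta)\bigr).$$

Sums of these vectors fill $\mathbb R^4$. It remains to realize $d=0$ with $S$ an arbitrary constant.

The lengths $(\alpha,1,1,\alpha,1,1)$ give $d=0$ and $S=4+\alpha+1/\alpha$, hence every constant $\ge6$. Next take four blocks with $(d,\nabla S)$ equal to $(e_1,0)$, $(0,e_1)$, $(-e_1,0)$, $(0,-e_1)$. The product of their $j$th powers has $d=0$ and constant $S=-j^2+O(j)$. Every constant is therefore attained, and the claim follows.

There are countably many block lengths. By Sard's theorem there is thus a hexagonal block $\mathcal B_1$ at which $(d,S)$ is a submersion of the free $a_k$.

Let $\mathcal B_2$ be a block of length 18 with $\lambda_7=2$, $\lambda_{13}=1/2$ and the other multipliers equal to $1$. Multiplying $\lambda_k$ by $1+\delta$ multiplies $g_k$ and all later gradients by $I+\delta\Pi_k$, where $\Pi_kg_k=g_k$ and $\Pi_kg_{k-1}=0$. In $\mathcal B_2$,

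$$\Pi_2=\begin{pmatrix}1&0\\-1&0\end{pmatrix},\quad \Pi_3=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad \Pi_4=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad \Pi_8=\begin{pmatrix}1&0\\-2&0\end{pmatrix},$$

and these span all $2\times2$ matrices.

Since hexagonal blocks have arbitrary displacements, some hexagonal block $\mathcal B_3$ contains the events. Concatenate $\mathcal B_3$, $\mathcal B_2$, $\mathcal B_1$ and a hexagonal block inverse to their product. This path closes and has $S=0$.

The equations (6) are independent, because the $k$th is the first to involve $g_{k+1}$. Within the family (10), the multipliers of $\mathcal B_2$ and the number $a_{P-2}$ produce every variation of $(g_P,B_P)$. The lengths in $\mathcal B_1$ then produce every variation of $(x_P,S)$ without changing $(g_P,B_P)$. Q.E.D.

Write a point of $\mathbb R^9$ as $\xi=(\zeta,w,r)$, with $\zeta,w,r\in\mathbb R^3$. For $d\in\mathbb R^3$ let $T_d$ be the affine map that fixes $r$ and acts on the other coordinates by

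$$(\zeta_\alpha,w_\alpha)\mapsto(\zeta_\alpha+d_\alpha,\;w_\alpha+d_\alpha\zeta_\alpha+d_\alpha^2/2),\qquad \alpha=1,2,3. \tag{11}$$

These maps preserve $v_\alpha=w_\alpha-\zeta_\alpha^2/2$. They are generated by the vector fields $X_\alpha=\partial/\partial\zeta_\alpha+\zeta_\alpha\,\partial/\partial w_\alpha$. Put $T=T_{(-1,0,0)}$.

**Lemma 2 [The Model Cycle].**

There is a path $(\xi_k,G_k,B_k)$, $0\le k\le P$, in $\mathbb R^9$ such that:

(a) the last state is the image of the first under $T$, and

$$G_k\cdot X_\alpha(\xi_k)=\delta_{\alpha1}\qquad(0\le k<P,\ \alpha=1,2,3), \tag{12}$$

(b) the system consisting of (6), the end condition, and (12) for $0<k<P$ is regular,

(c) $S=0$,

(d) $R$ maps the scalar sequences with $\pi_0=\pi_P=0$ onto the affine functions on $\mathbb R^9$, and one such sequence $\eta$ has $R(\eta)=0$ and $Q(\eta)>0$,

(e) the points $r_0,\dots,r_P=r_0$ form a simple closed polygon in $\mathbb R^3$ whose consecutive sides are not parallel.

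Proof: We first find a closed path for which the right side of (12) is zero.

Take $x=(r^1,r^2)$ as plane variables. Take $\zeta-K(x)$, $w$ and $r^3$ as seven stiff variables, where $K(x)=(r^1,r^2,r^1+r^2)$. At $\kappa=0$ the homogeneous form of (12) says that $\pi_k\in W(x_k)$, where

$$W(x)=\operatorname{span}\{dr^3,\ dw_\alpha-K_\alpha(x)\,d\zeta_\alpha\ \ (\alpha=1,2,3)\}.$$

A symmetric bilinear form that vanishes on every $W(x)$ is zero. To see this, evaluate it on pairs of the displayed generators and compare coefficients, using that any two of the $K_\alpha$ are independent. We may therefore choose finitely many pairs $(x,\pi)$, with $\pi\in W(x)$, whose matrices $\pi\pi'$ span the symmetric $7\times7$ matrices.

For each chosen pair list four events at $x$: two identical events with $\gamma=1$, and two identical events with $\gamma=-1$. In each identical couple assign the stiff gradients $\pi$ and $-\pi$.

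Add further events, called *idle*, with stiff gradient zero. Choose them so that the tensors

$$\bigl(1+m\cdot(\,\cdot-x),\ 1/q\bigr)\otimes\pi,\qquad \pi\in W(x),$$

formed from their data span $(\mathrm{Aff}(\mathbb R^2)\times\mathbb R)\otimes\mathbb R^7$. This is possible because at each $x$ the first factor spans its four-dimensional space as the triple varies, and the spaces $W(x)$ span $\mathbb R^7$. Include among the idle events an identical couple with $\gamma=1$. Apply Lemma 1, and put $\pi_k=0$ away from the events.

At $\kappa=0$, the conditions that the enlarged path close and have $S=0$ are those of Lemma 1 together with

$$\pi_P=0,\qquad R(\pi)=0,\qquad \sum_{k<P}\pi_k/q_k=0,\qquad Q(\pi)=0. \tag{13}$$

These hold by (9).

The whole system is regular, by the following triangular argument. The plane equations do not involve $\pi$ and are regular by Lemma 1. The equations (12) determine the $\zeta$-components of the interior $\pi_k$, and $\pi_P$ is free. Variations at the idle events change the two middle quantities in (13) arbitrarily, without changing $Q$ to first order. Finally, scaling the gradients of a couple changes only $Q$, by a nonzero multiple of $\pi\pi'$.

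The implicit function theorem now gives a regular closed path with $S=0$ for small $\kappa>0$.

As $\kappa\to0$, the affine function on $\mathbb R^9$ that (9) assigns to an event tends to the plane one plus the linear form $\gamma_k\pi_k$ in the stiff variables. These limits span all affine functions. The sequence equal to $1$ and $-1$ on the idle couple has, in the limit, $R=0$ and $Q=2$. Hence (d), which is an open property, holds for small $\kappa$.

For small $\kappa>0$ the direction of $r_{k+1}-r_k$ is a submersion of the gradient at $\xi_k$, when this gradient varies subject to (6) and (12). It suffices to check this at $\kappa=0$, with $r^3$ divided by $\kappa$. There, scaling the plane gradient turns $y_{k-1}$, and therefore turns the plane step, which is orthogonal to $y_{k-1}$. The $r^3$-component of $\pi_k$ enters the corresponding component of $\Delta\sigma_k$ with coefficient $-\tau_k$. Fix such a $\kappa$.

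To obtain (e), traverse the closed path three times. Consecutive sides are already nonparallel. Any two nonconsecutive sides lie within two cyclically consecutive copies. Number them $k<l$ there.

Perturb the direction and length of side $l-1$ so that $r_l$ is off the line of side $k$. Then perturb side $l$ so that it is skew to that line. Continue the path to the end of the two copies, and use the regularity of the third copy to restore closure and $S=0$. The perturbations can be arbitrarily small, so all pairs of sides can be treated in turn, keeping regularity and (d).

Finally use regularity to replace the right side of (12) by $\varepsilon\delta_{\alpha1}$, adjusting $G_0$ accordingly, and to replace closure by the end condition for $T_{(-\varepsilon,0,0)}$, while keeping $S=0$. For small $\varepsilon>0$ the open properties persist. Divide $\zeta_1$ by $\varepsilon$, divide $w_1$ by $\varepsilon^2$, and apply the objective scaling $\varepsilon^{-2}$. Q.E.D.

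**Proof of Theorem 2:** It suffices to take $n=10$ with an arbitrary positive definite initial matrix. A linear change of variables makes that matrix the identity, and squares of additional variables, started at zero, may be added to $f$.

Fix the model cycle of Lemma 2, and let $N=3P+1$. Let $A\ge7N$ be an odd integer, which will be fixed in terms of the model cycle alone. For $\theta\in\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$ and a small parameter $t$, put

$$\begin{gathered}
z=\sin\theta_1,\qquad \chi=\sin^2(\theta_2/2),\qquad \omega=tz^N,\qquad h_1=\omega^2z^{4N+1},\qquad h_2=h_3=\omega,\\
\mu=z^Ah_1,\qquad \kappa=\omega^2\sin\theta_3\cos\theta_3,\qquad \psi=\int_0^{\theta_1}\sin^Au\,du .
\end{gathered}\tag{14}$$

The function $\psi$ is periodic since $A$ is odd. Also $\mu\omega^2=t^4z^M$, where $M=A+8N+1$.

Write a point of $\mathbb R^{10}$ as $(Z,p,\nu)\in\mathbb C^3\times\mathbb R^3\times\mathbb R$. Define affine maps $\Phi_\theta(\xi)=(Z,p)$, with linear parts $L_\theta$, by

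$$Z_\alpha=e^{i\theta_\alpha}(1+ih_\alpha\zeta_\alpha-h_\alpha^2w_\alpha),\qquad p=zr. \tag{15}$$

Adjoin one stiff variable to $\mathbb R^9$, with the $\kappa$ of (14), and consider solutions of (7) that start from the model values $\xi_0,B_0$. Carry them to $\mathbb R^{10}$ by $\Phi_\theta$, by the factor $\mu/\cos\theta_3$ in the last coordinate, and by the objective scaling $\mu$. The resulting points and gradients are

$$x_j=\bigl(\Phi_\theta(\xi_j),\ \mu\omega^2\sigma_j\sin\theta_3\bigr),\qquad g_j=\bigl(\mu L_\theta'^{-1}G_j,\ \pi_j\cos\theta_3\bigr). \tag{16}$$

Both expressions extend analytically to $z=0$. They describe a path when $t>0$, $z>0$ and $0<\theta_3<\pi/2$; call such $\theta$ *admissible*.

The last diagonal entry of the matrix is $\cot\theta_3/(\mu\omega^2)$ at the start of this path, and $1+\kappa Q_P$ times that at the end. Accordingly define $\theta^+$, near $\theta$, by

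$$\theta_1^+=\theta_1-h_1,\qquad \theta_2^+=\theta_2+\omega^2(\chi+z^{4N}),\qquad \cot\theta_3^+=\Bigl(\frac{z^+}z\Bigr)^M(1+\kappa Q_P)\cot\theta_3 . \tag{17}$$

A superscript $+$ denotes evaluation at $\theta^+$. There are three propositions to prove.

**I:** For small $t>0$ there are analytic functions $\tau_j,G_j,\pi_j,\varphi_j$ on $\mathbb T^3$ with the following properties. They give a solution of (7). When $\theta$ and $\theta^+$ are admissible, the last state in $\mathbb R^{10}$ for $\theta$ is the first state for $\theta^+$. With $\partial_\alpha=\partial/\partial\theta_\alpha$,

$$g_j\cdot\partial_\alpha x_j=\partial_\alpha(\psi+\mu\varphi_j)\qquad(0\le j<P). \tag{18}$$

Modulo $\omega$ times functions analytic in $(\theta,t)$, the quantities $\xi_j,G_j,a_j,q_j$ equal their model values, and

$$\varphi_j\equiv-j/P,\qquad \pi_j\equiv t(\chi+z^{N-1}\eta_j). \tag{19}$$

**II:** Fix such a $t\le1/2$. Iterate (17) from a sufficiently small $\theta_1>0$, with $\theta_2=0$ and with $\theta_3\in(0,\pi/2)$ given by $\cot\theta_3=z^{-2N-2}$. Then all iterates are admissible, $\theta_1\to0$ and $\theta_3\to0$. Regarded as a real number, $\theta_2$ increases to infinity with increments tending to zero.

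**III:** For a suitable $A$ and small $t>0$ there is an analytic $f$ on $\mathbb R^{10}$, tending to infinity at infinity, with $\nabla f(x_j(\theta))=g_j(\theta)$ for $0\le j<P$. If $\theta,\theta^+$ are admissible and $\theta_1>0$ is small, then $x_{j+1}(\theta)$ is the first local minimizer of $f$ on the ray from $x_j(\theta)$ through it.

*Proof of I.* In this proof $\equiv$ denotes equality modulo $\omega$ times an analytic function.

The factor multiplying $\cot\theta_3$ in (17), call it $k$, differs from $1$ by a multiple of $\omega^2$. That equation is to be read as

$$(\cos\theta_3^+,\sin\theta_3^+)=\frac{(k\cos\theta_3,\ \sin\theta_3)}{(k^2\cos^2\theta_3+\sin^2\theta_3)^{1/2}} .$$

It follows that the quotients $d_\alpha=(\theta_\alpha^+-\theta_\alpha)/h_\alpha$ are analytic, with $d\equiv(-1,0,0)$. The quotients $z^+/z$, $h_\alpha^+/h_\alpha$, $\mu^+/\mu$ and $\cos\theta_3^+/\cos\theta_3$ are analytic and $\equiv1$.

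Drop the index $\alpha$ and write $l=h^+/h$. The map $\Phi_\theta^{-1}\Phi_{\theta^+}$ sends $(\zeta,w)$ to

$$\left(\frac{\sin hd}h(1-h^2l^2w)+l\zeta\cos hd,\ \ \frac{1-\cos hd}{h^2}+l\zeta\frac{\sin hd}h+l^2w\cos hd\right).$$

This formula and differentiation of (15) give

$$\Phi_\theta^{-1}\Phi_{\theta^+}\equiv T,\qquad L_\theta^{-1}h_\alpha(\partial_\alpha\Phi_\theta)(\xi)\equiv X_\alpha(\xi). \tag{20}$$

Multiply (18) by $h_\alpha/\mu$. Since $h_\alpha\partial_\alpha\psi/\mu=\delta_{\alpha1}$ and $h_\alpha\partial_\alpha\mu/\mu\equiv0$, it becomes

$$h_\alpha\bigl(G_j\cdot\partial_\alpha\xi_j+\kappa\pi_j\partial_\alpha\sigma_j-\partial_\alpha\varphi_j\bigr)+C_{j\alpha}=0. \tag{21}$$

Here $C_{j\alpha}$ is analytic, involves no derivatives of the unknowns, and satisfies $C_{j\alpha}\equiv G_j\cdot X_\alpha(\xi_j)-\delta_{\alpha1}$.

Set $\varphi_0=0$ and $\pi_0=t\chi$. For $j=0$, (21) is a linear algebraic system in $G_0$. Solve it for the $\zeta$-components, keeping the model values of the others. The first state is now an explicit function of $(\theta,t)$.

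Let $V$ collect the deviations of $\tau_j,G_{j+1}$ from their model values and of $\pi_{j+1}$ from the value in (19), for $0\le j<P$. The recursion (7) makes $\xi_j,\sigma_j,B_j,b_j,Q_j$, and hence $\theta^+$, analytic functions of $(\theta,t,V)$ near $t=0$, $V=0$.

Besides (21) for $0<j<P$, we must satisfy the last line of (7) and the end conditions. The latter say that $(\xi_P,G_P,B_P)$ is the image of $(\xi_0,G_0^+,B_0)$ under $\Phi_\theta^{-1}\Phi_{\theta^+}$ and the scaling $\mu^+/\mu$, and that

$$\pi_P=t\chi^+\cos\theta_3^+/\cos\theta_3,\qquad b_P=0,\qquad \sigma_P=0 .$$

The last diagonal entry matches automatically, by (17). Write all these equations as $E(\theta,t,V)=0$.

At $V=0$ we have $E\equiv0$ and $C_{j\alpha}\equiv0$, by (20), Lemma 2(a), and $S=R(\eta)=0$. At $t=0$, $V=0$ the Jacobian of $(E,C)$ with respect to $V$ has full row rank, by Lemma 2(b) and (d).

The implicit function theorem does not apply, because (21) contains derivatives. We use a device like that of Nash [13], a side condition that makes the linearized equations algebraic. Let a dot denote the total derivative in $t$, and impose

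$$\dot\varphi_j=G_j\cdot\dot\xi_j+\kappa\pi_j\dot\sigma_j\qquad(0<j<P). \tag{22}$$

The $t$-derivative of the parenthesis in (21) is then

$$\dot G_j\cdot\partial_\alpha\xi_j-\partial_\alpha G_j\cdot\dot\xi_j+(\kappa\pi_j)^{\displaystyle\cdot}\,\partial_\alpha\sigma_j-\partial_\alpha(\kappa\pi_j)\,\dot\sigma_j ,$$

which contains no second derivatives.

Differentiate $E=0$ and (21) in $t$, and substitute (22). The result is a linear system $J\dot V=U$, where $J$ and $U$ are analytic in $\theta,t,V,\varphi$ and the first $\theta$-derivatives of $V,\varphi$. At $t=0$, $V=0$ the matrix $J$ is the Jacobian above.

Consider the first order system formed by (22) and

$$\dot V=J'(JJ')^{-1}U,$$

with $V=0$ and $\varphi_j=-j/P$ at $t=0$. The Cauchy–Kovalevskaya theorem gives a unique analytic solution near each point of $\mathbb T^3\times\{0\}$. By uniqueness and compactness it exists on $\mathbb T^3$ for all small $|t|$. The left sides of $E=0$ and (21) vanish at $t=0$ and have zero $t$-derivative, so they vanish identically.

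It remains to check the congruences. The functions $E$ and $C$, and the deviations of the $\xi_j$ from their model values, lie in the ideal generated by $z^N$ and the components of $V$. So do their partial derivatives in $t$ and $\varphi$. Every other term of $U$ has a factor $h_\alpha$ or $\dot h_\alpha$.

Hence the right sides of the equations for $\dot V$ and $\dot\varphi$ lie in this ideal. By induction on the powers of $t$, all Taylor coefficients of $V$ and of $\varphi_j+j/P$ are divisible by $z^N$. These functions also vanish at $t=0$, so they are divisible by $\omega$. This proves I.

*Proof of II.* Here $\Delta$ denotes the change under (17), and $c,C$ denote positive constants independent of the small initial $\theta_1$.

The first two equations in (17) do not involve $\theta_3$. The first gives $\theta_1\downarrow0$, and hence $\sum h_1/z=\infty$. Since $h_1/z\le\Delta\theta_2\le2\omega^2$, the assertion about $\theta_2$ follows.

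We next show that

$$\theta_2\le Cz^{-2N}. \tag{23}$$

Consider the first iterate with $\theta_2\ge2\pi l$, and let $\delta$ be the value of $z^{2N}$ there. At that iterate $\theta_2\le2\pi l+\delta$. As long as $\theta_2\le2\pi l+2\delta$, we have $\Delta\theta_2\le2\delta^2\omega^2$. Leaving this interval therefore requires $\sum\omega^2\ge1/(2\delta)$.

Now $\Delta(z^{-2N})\ge c\,\omega^2z^{2N}$. During the passage, either $z^{-2N}$ doubles or it increases by at least $c/4$. Each completed turn thus increases $z^{-2N}$ by a fixed amount, and (23) follows.

By (7), $Q_P$ is a quadratic form in $\pi$ whose coefficients tend to those of the model as $z\to0$. From (19) and $Q(\eta)>0$ we obtain

$$Q_P\ge cz^{2N-2}-C\chi^2. \tag{24}$$

Put $\Lambda=\cot\theta_3$. If $\Lambda\ge1$, then (17), (24) and $\omega^2\chi^2\le\Delta\theta_2$ give

$$\Delta(\Lambda z^{-M})=z^{-M}\omega^2Q_P\cos^2\theta_3\ \ge\ c\,\Delta(z^{-M-2N-2})-Cz^{-M}\Delta\theta_2 .$$

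Take $c\le1$ and sum. Since $z$ decreases, the initial value of $\Lambda$ and (23) yield

$$\Lambda\ge cz^{-2N-2}-Cz^{-2N}$$

at every iterate all of whose predecessors have $\Lambda\ge1$. For a small initial $z$ the right side always exceeds $1$, and it tends to infinity. Induction proves II.

*Proof of III.* On $\Omega=\{Z_1Z_2Z_3\ne0\}$ use polar coordinates $Z_\alpha=\rho_\alpha e^{i\bar\theta_\alpha}$, and put $\bar z=\sin\bar\theta_1$.

On the set $\Sigma_j=x_j(\mathbb T^3)$, $0\le j<P$, the difference $\bar\theta_\alpha-\theta_\alpha$ is divisible by $h_\alpha$. For small $t$, therefore, $\theta\mapsto\bar\theta$ is an analytic diffeomorphism, and $\bar z/z$ is analytic and positive. Thus $\Sigma_j$ is the graph of analytic functions

$$\rho=\rho_j(\bar\theta),\qquad p=\bar z\,\bar r_j(\bar\theta),\qquad \nu=\nu_j(\bar\theta).$$

Each $\bar r_j$ is uniformly near the model vertex $r_j$ and equals it where $\bar z=0$. In particular the $\bar r_j$ are everywhere distinct.

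Let $f_j$ be the function on $\Omega$ that is affine in $(\rho,p,\nu)$ for fixed $\bar\theta$, and that has on $\Sigma_j$ the value $\psi+\mu\varphi_j$ and the $(\rho,p,\nu)$-derivatives prescribed by $g_j$. By (18) its full gradient on $\Sigma_j$ is $g_j$. Put

$$f_*=\psi(\bar\theta_1)+t\nu\,\chi(\bar\theta_2)\cos\bar\theta_3 .$$

Then $f_j-f_*$ is divisible by $\bar z^{N-1}$. For the coefficient of $\nu$ this follows from (19). All other terms are divisible by $\mu/h_1^2$, and $A\ge7N$.

Define polynomials in $r\in\mathbb R^3$, with coefficients analytic in $\bar\theta$, by

$$\ell_j=\prod_{k\ne j}\frac{(r-\bar r_k)\cdot(\bar r_j-\bar r_k)}{\|\bar r_j-\bar r_k\|^2},\qquad E_j=3\ell_j^2-2\ell_j^3,\qquad D=\prod_k\|r-\bar r_k\|^2 .$$

For a polynomial $Y$, to be chosen below, set

$$\hat f=f_*+\sum_jE_j(p/\bar z)\,(f_j-f_*)+\mu(\bar\theta_1)\,(DY)(p/\bar z). \tag{25}$$

Since $\deg E_j\le N-1$, this function is analytic on $\Omega$ provided that $A\ge2P+\deg Y$. Both $E_j-\delta_{jk}$ and $D$ vanish to second order at $\bar r_k$. Hence $\nabla\hat f=g_k$ on $\Sigma_k$.

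To examine $\hat f$ along the steps, substitute the point $(\Phi_\theta(\xi),\mu\omega^2\sigma)$, with $\xi$ and $\sigma$ bounded. Then

$$\bar\theta_\alpha=\theta_\alpha+h_\alpha\zeta_\alpha+O(h_\alpha^3),\qquad \rho_\alpha=1-h_\alpha^2v_\alpha(\xi)+O(h_\alpha^4),\qquad p/\bar z=r+O(\omega^2),$$

with analytic remainders. It follows that $(\hat f-\psi(\theta_1))/\mu$ extends analytically in $(\theta,\xi,\sigma)$ to $\theta_1=0$. Its value there is $F(\xi)+D(r)Y(r)$, where

$$F(\xi)=\zeta_1+\sum_jE_j(r)\Bigl[-\frac jP-\zeta_1(\xi_j)+G_{j,w}\cdot\bigl(v(\xi)-v(\xi_j)\bigr)+G_{j,r}\cdot(r-r_j)\Bigr]. \tag{26}$$

All data in (26), including $E_j$, and those in $D$, now have their model values. They do not depend on $A$ or $t$.

By (12) and $F\circ T=F-1$, we have $F(\xi_j)=-j/P$ and $\nabla F(\xi_j)=G_j$ for $0\le j\le P$. Parametrize the $j$th model step by $u\in[0,1]$. Along it $F$ has negative initial slope, zero final slope, and a smaller value at $u=1$ than at $u=0$.

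Choose a smooth $\Psi_j$ on $[0,1]$ with these end values and slopes, such that

$$\frac{d\Psi_j}{du}<0\ \text{ on }[0,1),\qquad \frac{d^2\Psi_j}{du^2}(1)>0. \tag{27}$$

Its second derivative at $0$ can still be prescribed arbitrarily. The quotient $(\Psi_j-F)/D$ is a smooth function on the $j$th side of the polygon. Prescribe the second derivatives at $0$ so that these quotients agree at the vertices.

By Lemma 2(e) the quotients then extend to one smooth function on $\mathbb R^3$. Let $Y$ be a polynomial that approximates it closely in the $C^2$ norm near the polygon. The function $F+DY$ has zero final slope on every model step, and so it too satisfies (27). This $Y$ depends only on the model cycle. Now fix an odd $A\ge\max(7N,\,2P+\deg Y)$, and then fix $t$.

It remains to pass from $\Omega$ to $\mathbb R^{10}$. We use the following consequence of Cartan's Theorem B [2]: if $\mathbb R^{10}$ is the union of two open sets, every real analytic function on their intersection is a difference of real analytic functions on the two sets.

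Apply this to $\Omega$ and to the complement $\Omega_1$ of the compact set $\bigcup\Sigma_j$. The function

$$\Theta_0=\prod_j\bigl(\|\rho-\rho_j\|^2+\|p-\bar z\bar r_j\|^2+(\nu-\nu_j)^2\bigr)^M$$

is analytic on $\Omega$ and positive on $\Omega\cap\Omega_1$. Write $\log\Theta_0=u-u_1$, with $u$ analytic on $\Omega$ and $u_1$ analytic on $\Omega_1$. Then $\Theta_0e^{-u}$ and $e^{-u_1}$ together define an analytic function $\Theta$ on $\mathbb R^{10}$, positive on $\Omega_1$.

In the same way write $\hat f/\Theta=\tilde u-\tilde u_1$. Then $\hat f-\Theta\tilde u$ and $-\Theta\tilde u_1$ together define an analytic function $\tilde f$ on $\mathbb R^{10}$. Put

$$f=\tilde f+\Theta\,\Gamma(\|x\|^2),$$

where $\Gamma$ is a real entire function that grows fast enough on the positive axis to give $f(x)\ge\|x\|$ for large $\|x\|$.

On $\Omega$, the difference $f-\hat f$ is an analytic multiple of $\Theta_0$. The gradients on the sets $\Sigma_j$ are therefore unchanged. Along a step, this difference and its first two derivatives in the step parameter are $O(z^{2M})=o(\mu)$.

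Hence, as $\theta_1\to0$, the restriction of $(f-\psi(\theta_1))/\mu$ to each step converges in $C^2$ to a function satisfying (27), uniformly in $\theta_2,\theta_3$. Its slope at the end of the step is exactly zero, by (7) and I. For small $\theta_1$ the slope is consequently negative before the end, and the second derivative is positive at the end. This proves III.

*Conclusion.* Take an orbit as in II, with the initial $\theta_1$ small enough for III. By I its paths join into one infinite path. By III this path is the BFGS run for $f$ with the search (2), and by Dixon's theorem its points are also those of the DVMM.

By (15), (16) and II, the steps tend to zero and the set of limit points is the circle

$$Z_1=Z_3=1,\qquad Z_2=e^{i\theta_2},\qquad p=0,\qquad \nu=0 .$$

By (16) and (19), the gradient of $f$ at such a point is $(0,\dots,0,\,t\sin^2(\theta_2/2))$. It vanishes only at $Z_2=1$. The linear change of variables that makes $H_0=I$ turns the circle into an ellipse. Q.E.D.

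**Corollary 1 [Wolfe Conditions].**

The run constructed above satisfies $f(x_{k+1})\le f(x_k)+c_1\,g_k\cdot s_k$ for some $c_1>0$ and all $k$. It therefore satisfies the strong Wolfe conditions for every curvature constant and every sufficiently small decrease constant.

Proof: The ratio $(f(x_k)-f(x_{k+1}))/(-g_k\cdot s_k)$ is positive. On the $j$th step of successive cycles it tends to $1/(Pa_j)$, where $a_j$ is the model value. The curvature condition follows from (6). Q.E.D.

Theorems 1 and 2 separate the two algorithms on one and the same analytic function. By (24), the last diagonal entry of $B_k$ collects a small relative gain in each of a great many cycles near the stationary point. The accumulated gain pays for a full passage through the region where the gradient is not small. During that passage the search directions are almost orthogonal to the gradient, so the results of [1] do not apply. A reset discards the accumulated entry.

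The example has limitations. One of its limit points is stationary, so $\liminf\|g_k\|=0$; what fails is the convergence of $\{x_k\}$ and of $\{g_k\}$. The function is not shown to be a polynomial, and the dimension ten is not claimed to be least. Nothing is asserted about the stability of the run under perturbation of the starting data.
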